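# Density Evaluation for Smooth Kernels: Polynomial in the Smoothness and Below the Sampling Rate

Claude

*Autonomous unpublished manuscript*

***Abstract*—The kernel density of a set $P$ of $n$ points in $\mathbb R^d$ at a query $q$ is $\mathrm{KDF}_P(q)=\frac1n\sum_{p\in P}k(p,q)$. For every $(L,t)$-smooth kernel, Backurs, Charikar, Indyk and Siminelakis estimate it within a factor $1\pm\epsilon$ in time $O(dL2^{O(t)}\log(\Phi n)/\epsilon^2)$, where $\Phi$ is the aspect ratio. We improve this query time while keeping the space near-linear in $n$.**

**For all smooth kernels, we make the query time polynomial in $t$. The number of kernel evaluations becomes $O(L/\epsilon^2+Lt\log(\Phi n)/\epsilon)$, whose first term is optimal. For radial kernels with $L=1$, we also replace $d/\epsilon^2$ by $d+1/\epsilon^2$, up to logarithmic factors.**

**For analytic kernels, we replace $\epsilon^{-2}$ by $\epsilon^{-1-\eta}$ for a single query, and by $\epsilon^{-2/3-\eta}$ per query in a large batch, for any fixed $\eta>0$. This class contains every t-Student kernel and every smooth positive definite radial kernel. The exponent 1 was known only in the positive definite case. We show that for t-Student kernels no single coreset or sketch can reach it, because any such summary needs $\epsilon^{-2+O(1/t)}$ bits.**

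***Keywords*—Heavy-tailed kernels, Time–space trade-offs, Discrepancy, Rectangular matrix multiplication.**

## I. Introduction

Let $k$ be a positive kernel on $\mathbb R^d$ and let $P\subset\mathbb R^d$ have $n$ points. We want to approximate

$$\mathrm{KDF}_P(q):=\frac1n\sum_{p\in P}k(p,q)$$

within a factor $1\pm\epsilon$. We consider two versions of the task:

- In the data structure problem, $P$ is preprocessed and queries arrive one at a time.
- In the batch problem, $m$ queries are given together.

The Fast Multipole Method [3] solves the problem at a cost exponential in $d$. Sampling and hashing [4], [5] avoid this cost, but in general they pay a power of $1/\mathrm{KDF}_P(q)$. Backurs, Charikar, Indyk and Siminelakis [1] avoid both costs for the following kernels.

**Definition 1** ([1]). *A kernel is $(L,t)$-smooth if for all $p,p'\ne q$,*

$$k(p,q)\le L\exp\left(t\left|\ln\frac{\|p-q\|}{\|p'-q\|}\right|\right)k(p',q).$$

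Write $\phi=\log(2\Phi n)$. The main theorem of [1] (Theorem 11 there) gives query time $O(dL2^{O(t)}\phi/\epsilon^2)$, with $n$ times as much space. Charikar, Kapralov and Waingarten [2] later obtained query time $L(d\cdot\mathrm{polylog})^{O(t)}/\epsilon$ for smooth kernels that are also radial and positive definite.

Both bounds are exponential in $t$. Moreover, the t-Student kernel $1/(1+\|p-q\|^t)$, one of the two motivating examples of [1], is not positive definite when $t>2$. So we ask: *Do fast queries really require a small value of $t$, or positive definiteness?*

### A. Our results

We show that neither is required. Table I lists the bounds.

**Table I.** Query times. Constants are omitted, as are logarithmic factors after the first row. Here $\eta>0$ is any constant.

| Kernels | Previous | This paper |
|---|---|---|
| all $(L,t)$-smooth | $dL2^{O(t)}\phi/\epsilon^2$ [1] | $dL(\epsilon^{-2}+t\phi/\epsilon)+t^2(d+\phi)$ |
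| radial $(1,t)$-smooth | $d2^{O(t)}/\epsilon^2$ [1] | $t^2d+t^3/\epsilon^2$ |
| $t$-analytic | $d2^{O(t)}/\epsilon^2$ [1]; $d^{O(t)}/\epsilon$ if positive definite [2] | $\mathrm{poly}(t)\,d/\epsilon^{1+\eta}$ |
| $t$-analytic, large batch | as above | $\mathrm{poly}(t)(d+d^{1/3}\epsilon^{-2/3})\epsilon^{-\eta}$ |

*All smooth kernels:* Theorem 6 is a trade-off. At one end it has space $n(d+\phi)2^{O(t)}$, independent of $L$ and $\epsilon$, and improves both the space and the query time of [1]. At the other end it gives the first row of the table, with space $n(d+\phi)(2t)^{O(t^2)}$. Theorem 8 derives the second row from it.

The term $L/\epsilon^2$ is optimal for black-box kernels with $L\ge2$. Any kernel with values in $\{1,L\}$ is smooth, and estimating its density amounts to estimating the bias of a coin of bias about $1/L$.

*Analytic kernels:* A radial kernel is $t$-analytic if its derivatives of all orders obey a natural growth bound (Definition 9). Theorem 12 gives the last two rows, with space $nd\phi\,\epsilon^{-\mathrm{poly}(t)}$. The batch bound improves the exponent of [2] even for the Cauchy kernel.

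*Lower bounds:* Our speed-ups are paid for in preprocessing, and some payment is necessary. Under the Strong Exponential Time Hypothesis (SETH), the exponential dependence on $t$ cannot be removed from both the preprocessing and the query time. Indeed, for $t=C\log n$ the density of the kernel $\|p-q\|^{-t}$ determines the nearest neighbor distance within a factor $2^{O(1/C)}$, which is hard for large $C$ [23].

Theorem 14 adds two statements about t-Student kernels. A single summary of the data cannot achieve our exponents. Also, under SETH, a batch exponent below 1 forces the preprocessing exponent to grow with $t$.

*Limitations:* The exponent $2/3$ is amortized and needs $m\ge n\epsilon^{-\mathrm{poly}(t)}$ queries. For a single query to a positive definite kernel with constant $t$, the result of [2] has a better dependence on $\epsilon$ in space and avoids our factor $\epsilon^{-\eta}$ in time.

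### B. Previous Work

*Partitioning and sampling:* The structure of [1] projects the data to $O(t)$ dimensions. At query time it walks a quad-tree to group the points by their rough distance from the query, and then samples from each group. We keep this outline. Hashing-based estimators [4], [5] also sample, and also pay $\epsilon^{-2}$.

*Discrepancy:* Phillips and Tai [6] build coresets of size about $1/\epsilon$ for additive error by repeated halving in the feature space of the kernel. In [2] this is combined with space partitions. Both works use positive definiteness to obtain the feature space.

*Fourier features:* For additive error, Wagner [7] gave bounds additive in $d$ for the Gaussian and rational quadratic kernels. Mahabadi, Silwal and Wagner [8] reached $\tilde O(d+\epsilon^{-2})$ for the Gaussian kernel. Theorem 8 has the same form, but it gives relative error and needs no Fourier representation. Simply reducing the dimension before applying [1] would give $d+\epsilon^{-4}$.

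### C. Our Techniques

*Shell tables:* We project to more dimensions than [1] and precompute the grouping for every grid cell in which a query may land. A query then receives, by table lookup, a partition of $P$ into thin shells around it. Tables over a projected grid go back to Indyk and Motwani [11]. Their multiscale organization follows the interaction lists of [3] and approximate Voronoi diagrams [12].

On shells of relative width $1/t$, smoothness costs only a constant factor. We allocate samples to shells after a pilot round, as in classical stratified sampling. Multilevel Monte Carlo [13] then separates $d$ from $\epsilon^{-2}$.

*Thin shells in place of positive definiteness:* On a shell of width $\theta$, an analytic kernel is within $O(t\theta)^K$ of a polynomial of degree less than $K$ in the squared distance. This polynomial has a feature map of norm $O(t)^K$, which does not depend on $\theta$. A small $\theta$ therefore gives error $\epsilon$ with norm only $\epsilon^{-\eta}$, and the halving method of [6] applies to each shell.

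*Multiplying three errors:* For batches, we combine two independent sets of the random features of Kar and Karnick [14] so that their errors multiply. The identity we use is modeled on doubly robust estimation [15]. Sampling the residual contributes a third small factor, so $R$ features and $R$ samples give error about $R^{-3/2}$. We evaluate the resulting bilinear forms by fast matrix multiplication, as was done for polynomials and tensor powers in [16], [17].

Our lower bounds take linear combinations of rescaled kernels, following [9], [10]. The first also uses Fourier inversion on the hypercube, as in [18].

### D. Outline of the paper

Section II fixes conventions and tools. Section III builds the shell tables and treats smooth kernels. Section IV treats analytic kernels, and Section V proves the lower bounds.

## II. Preliminaries

*Distances:* We rescale so that all nonzero distances in $P\cup\{q\}$ lie in $[1,\Phi]$. If $q\in P$, which binary search detects, its term is added exactly. It therefore suffices to estimate

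$$\mu:=\sum_{p\ne q}w_p,\qquad w_p:=k(p,q).$$

Throughout, $t,L\ge1$ and $\epsilon\le1/2$. To *answer* a query means to return a $(1\pm\epsilon)$-approximation with probability at least $2/3$, for each fixed query. The median of $O(\log(1/\delta))$ independent copies fails with probability at most $\delta$.

*Model:* We count arithmetic operations on reals. Rounding to a grid and drawing a random number have unit cost. A hash table lookup with a key in $\mathbb Z^D$ costs $O(D)$, and preprocessing times are in expectation. A kernel evaluation costs $O(d)$. A kernel is *radial* if $k(p,q)=G(\|p-q\|^2)$, and then an evaluation of $G$ costs $O(1)$. The notation $\tilde O$ hides powers of $\log(ndt\Phi/\epsilon)$.

### A. Geometric tools

**Lemma 2.** *Let $D\ge4$ and let $A\in\mathbb R^{D\times d}$ have independent $N(0,1/D)$ entries. For $x\neq0$ put $Y=\|Ax\|/\|x\|$. If $1\le\lambda\le D/2$, then $\mathbb E\,e^{\lambda|\ln Y|}\le2e^{3\lambda^2/D}$.*

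*Proof:* Let $a=D/2$. Since $DY^2$ is chi-squared with $D$ degrees of freedom,

$$f(s):=\ln\mathbb E\,Y^{2s}=\ln\Gamma(a+s)-\ln\Gamma(a)-s\ln a .$$

We have $f(0)=f(1)=0$. For $s\ge-a/2$ we have $0<f''(s)=\sum_{i\ge0}(a+s+i)^{-2}\le8/D$. The error formula for linear interpolation gives $f(s)\le4|s|(|s|+1)/D$ in this range. Apply this with $s=\pm\lambda/2$ and use $e^{\lambda|\ln Y|}\le Y^\lambda+Y^{-\lambda}$. ∎

The next fact follows by subsampling the randomized Hadamard transform of [19].

**Fact 3.** *For $\alpha,\delta\in(0,1/2)$ there is a random linear map $B$ such that each fixed $x\ne0$ satisfies $|\ln(\|Bx\|/\|x\|)|\le\alpha$ with probability $1-\delta$. Up to powers of $\log(d/\alpha\delta)$, it has $\alpha^{-2}$ rows and can be applied in time $d+\alpha^{-2}$.*

### B. Algebraic tools

**Fact 4** (Gram–Schmidt walk [20]). *Given vectors $v_1,\dots,v_N$ of norm at most 1, a randomized polynomial-time algorithm finds signs $\chi_i$ such that $\sum_i\chi_iv_i$ is $O(1)$-subgaussian. In particular, $\mathbb E|\langle\sum_i\chi_iv_i,y\rangle|=O(\|y\|)$ for every fixed $y$.*

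**Fact 5** ([21]; see also [22]). *For every $\eta>0$ there is an integer $c$ such that an $R\times R$ matrix can be multiplied by an $R\times R^c$ matrix in $O(R^{c+1+\eta})$ operations.*

## III. Sampling from Shell Tables

This section proves our result for arbitrary smooth kernels.

**Theorem 6.** *Let $\eta\in[1/t,1]$. There is a data structure with space and preprocessing time $O(ndt/\eta)+n\phi(2/\eta)^{O(t/\eta)}$ that, for any $(L,t)$-smooth kernel and any $\epsilon$, answers a query by evaluating the kernel at*

$$O\left(L2^{\eta t}\left(\frac1{\epsilon^2}+\frac{\phi}{\eta\epsilon}\right)\right)$$

*sampled points and performing $O((d+\phi)t/\eta)$ further operations.*

The choice $\eta=1/t$ gives the first row of Table I.

### A. Shell tables

The construction has parameters $\theta\in(0,1/4]$ and $D\ge4$. Draw $A$ as in Lemma 2. For $\ell\in\mathbb Z$, the grid of *level* $\ell$ in $\mathbb R^D$ has half-open cells of side $\theta2^\ell/\sqrt D$ and a vertex at the origin. These grids are nested.

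Let $\Delta_\ell(p,q)$ be the distance between the centers of the level-$\ell$ cells containing $Ap$ and $Aq$. Cells have diameter $\theta2^\ell$, so

$$\big|\Delta_\ell(p,q)-\|A(p-q)\|\big|\le\theta2^\ell.\tag{1}$$

We say that $p$ *splits from $q$ at level $\ell$* if

$$\Delta_\ell(p,q)\ge2^\ell\quad\text{and}\quad\Delta_{\ell+1}(p,q)<2^{\ell+1}.$$

In this case its *bin* is $b=\lfloor\Delta_\ell(p,q)/(\theta2^\ell)\rfloor$. Both notions depend on $q$ only through the level-$\ell$ cell $Q$ containing $Aq$.

The *shell* $S(\ell,Q,b)$ consists of the points of $P$ that split at level $\ell$, with bin $b$, from a query in $Q$. Its *radius* is $\rho_S=(b+1)\theta2^\ell$. For each of the $O(\phi)$ levels with $1/(1500n)\le2^\ell\le1500n\Phi$, we store every nonempty shell as an array, in a hash table keyed by $(\ell,Q)$. The *shells of $q$* are the stored shells whose cell $Q$ contains $Aq$.

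### B. Querying Algorithm

For Theorem 6 we set $\theta=\eta/30$, $D=\lceil t/\theta\rceil$ and $\beta=2^{1+\eta t}$. A *sample* from a shell $S$ is the number $|S|w_p$ for a uniformly random $p\in S$.

1) **Lookup:** compute $Aq$ and find the shells of $q$.
2) **Pilot round:** for each such shell $S$, let $a_S$ be the average of $m_0=\lceil400L\beta/\epsilon\rceil$ samples.
3) **Main round:** let $m_1=8000L\beta/\epsilon^2$. For each $S$, let $Z_S$ be the average of $m_S=m_0+\lceil m_1a_S/\sum_{S'}a_{S'}\rceil$ fresh samples.
4) **Output:** $\sum_SZ_S$, as the estimate of $\mu$.

### C. Analysis

The following lemma holds for all admissible $\theta$ and $D$. For a fixed query $q$ and $p\ne q$, define

$$\Lambda_p:=3\theta+\left|\ln\frac{\|A(p-q)\|}{\|p-q\|}\right|.$$

**Lemma 7.** *The stored shells have total size $O(n\phi(18/\theta)^D)$ and are built in time $O(ndD+n\phi D(18/\theta)^D)$. A query $q$ has $O(\phi/\theta)$ shells, which are found in time $O((d+\phi)D+\phi/\theta)$. Moreover:*

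*(i) The shells of $q$ are disjoint subsets of $P\setminus\{q\}$. With probability at least $0.99$ they cover it.*

*(ii) If $p$ lies in a shell $S$ of $q$, then $|\ln(\|p-q\|/\rho_S)|\le\Lambda_p$.*

*(iii) For $1\le\lambda\le D/2$, we have $\mathbb E\,e^{\lambda\Lambda_p}\le2\exp(3\lambda\theta+3\lambda^2/D)$.*

*Proof:* By (1), $|\Delta_{\ell+1}-\Delta_\ell|\le3\theta2^\ell<2^\ell$. So a point that splits at level $\ell$ has $2^\ell\le\Delta_\ell<3\cdot2^\ell$, and there are $O(1/\theta)$ bins per level. This gives the number of shells of $q$ and the lookup time.

For the same reason, if $p\in S(\ell,Q,b)$, then the offset between $Q$ and the cell of $Ap$ is an integer vector of Euclidean norm at most $3\sqrt D/\theta$. Its $\ell_1$ norm is then at most $3D/\theta$. The number of integer vectors of this $\ell_1$ norm or less is at most

$$2^D\binom{D+\lfloor3D/\theta\rfloor}{D}\le(18/\theta)^D.$$

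Enumerating them for each point and level builds the tables within the stated bounds.

(i) If $\Delta_{\ell+1}\ge2^{\ell+1}$, then $\Delta_\ell\ge2^\ell$. Hence $p$ splits at no more than one level, and it never splits if $p=q$. If $y=\|A(p-q)\|>0$, then by (1) it splits at exactly one level $\ell\in\mathbb Z$, and $y/3\le2^\ell\le2y$.

Apply Lemma 2 with $\lambda=1$, Markov's inequality and a union bound. With probability at least $0.99$, no distance from $q$ is distorted by more than a factor $500n$. In that case every point splits at a stored level.

(ii) We have $\rho_S\ge\Delta_\ell\ge2^\ell$. By (1), $|y-\rho_S|\le2\theta2^\ell\le2\theta\rho_S$. Since $\theta\le1/4$, this gives $|\ln(y/\rho_S)|\le3\theta$.

(iii) This follows directly from Lemma 2. ∎

### D. Proof of Theorem 6

The resource bounds follow from Lemma 7, since the algorithm draws $O(m_0\phi/\theta+m_1)$ samples. It remains to bound the error.

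Let $\Gamma_p=e^{t\Lambda_p}$ and $\nu=\sum_{p\ne q}w_p\Gamma_p^2$. Lemma 7(iii) with $\lambda=2t$ gives $\mathbb E\nu\le2e^{18t\theta}\mu\le\beta\mu$. So with probability at least $0.89$, the shells of $q$ cover $P\setminus\{q\}$ and $\nu\le10\beta\mu$. Fix such a matrix $A$.

For a shell $S$ of $q$, put $\mu_S=\sum_{p\in S}w_p$ and $\nu_S=\sum_{p\in S}w_p\Gamma_p^2$. Smoothness and Lemma 7(ii) give $w_p\le L\Gamma_p\Gamma_{p'}w_{p'}$ for all $p,p'\in S$. A sample from $S$ therefore has mean $\mu_S$ and second moment

$$V_S=\sum_{p,p'\in S}w_p^2\le L\Big(\sum_{p\in S}w_p\Gamma_p\Big)^2\le L\mu_S\nu_S,\tag{2}$$

where the last step is Cauchy–Schwarz. Given the pilot round, the output is unbiased and has variance at most $\sum_SV_S/m_S$.

Call $S$ *bad* if $a_S<\mu_S/2$. By Chebyshev's inequality this has probability at most $4V_S/(m_0\mu_S^2)$. Using $m_S\ge m_0$ and (2),

$$\mathbb E\sum_{S\text{ bad}}\frac{V_S}{m_S}\le\sum_S\frac{4V_S^2}{m_0^2\mu_S^2}\le\frac{4L^2\nu^2}{m_0^2}\le\frac{\epsilon^2\mu^2}{400}.$$

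Also $\mathbb E\sum_Sa_S=\mu$. So with probability at least $0.9$, the bad shells contribute at most $\epsilon^2\mu^2/20$ to the variance, and $\sum_Sa_S\le20\mu$.

In that case every other shell has $m_S\ge m_1\mu_S/(40\mu)$. By (2), these shells contribute at most $40L\mu\nu/m_1\le\epsilon^2\mu^2/20$. Chebyshev's inequality shows that the output then misses $(1\pm\epsilon)\mu$ with probability at most $0.1$. The total failure probability is at most $0.11+0.1+0.1<1/3$. ∎

### E. Radial kernels

The proof above uses only that the weights $w_p$ satisfy the inequality of Definition 1 for the given query. We may therefore apply it to weights that are cheaper to compute.

**Theorem 8.** *For radial $(1,t)$-smooth kernels, a query can be answered in time $\tilde O(t^2d+t^3/\epsilon^2)$. The space and preprocessing time are $n\cdot\tilde O(t^2d+t^2/\epsilon^2+(2t)^{O(t^2)})$.*

*Proof:* Let $I=\lceil\log_2(1/\epsilon)\rceil$. For $0\le i\le I$, draw $B_i$ from Fact 3 with $\alpha=2^{-i}/(10t)$ and $\delta=1/(10n(I+1))$, and store $B_ip$ for all $p\in P$. A query first computes all the vectors $B_iq$. After that, each value

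$$w_p^{(i)}:=G(\|B_ip-B_iq\|^2)$$

costs $\tilde O(4^it^2)$ operations. With probability at least $0.9$, we have $|\ln(w^{(i)}_p/w_p)|\le2^{-i}/10$ for all $i$ and all $p\ne q$. Fix such maps.

Put $v_p^{(0)}=w_p^{(0)}$, and $v_p^{(i)}=w_p^{(0)}+2^i(w_p^{(i)}-w_p^{(i-1)})$ for $i\ge1$. Then $w_p/2\le v_p^{(i)}\le2w_p$, so each family $v^{(i)}$ is $(4,t)$-smooth. Telescoping gives

$$w_p^{(I)}=2^{-I}v_p^{(0)}+\sum_{i=1}^I2^{-i}v_p^{(i)}.$$

Use Theorem 6 with $\eta=1/t$ to estimate each $\sum_pv_p^{(i)}$, with relative error $\epsilon_i=2^i\epsilon/(4(I+1))$ and failure probability $1/(10(I+1))$. Combine the estimates by the identity above. The result is within $\sum_i2^{-i}\epsilon_i\cdot2\mu=\epsilon\mu/2$ of $\sum_pw_p^{(I)}$, which is itself within $\epsilon\mu/2$ of $\mu$.

Level $i$ uses $\tilde O(t/\epsilon_i^2)$ evaluations, each of cost $\tilde O(4^it^2)$. This is $\tilde O(t^3/\epsilon^2)$ per level. ∎

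## IV. Interpolation on Thin Shells

We now replace the samples from a shell by a precomputed summary of its low-degree moments.

### A. Analytic kernels

**Definition 9.** *A radial kernel $G(\|p-q\|^2)$ with $G>0$ is $t$-analytic if $|G^{(j)}(z)|\le j!\,(t/z)^jG(z)$ for all $z>0$ and $j\ge1$.*

The condition is invariant under rescaling of $z$. The case $j=1$ gives

$$G(z)\le e^{t|\ln(z/z')|}G(z'),\tag{3}$$

so a $t$-analytic kernel is $(1,2t)$-smooth. The class contains the examples of [1] and the kernels treated in [2], as we prove in Section IV-D.

**Proposition 10.** *The rational quadratic kernel $(1+\|p-q\|^2)^{-\beta}$ is $\max\{1,\beta\}$-analytic. The t-Student kernel is $4t$-analytic. An $(L,t)$-smooth radial kernel that is continuous and positive definite in every dimension is $O(t+\log L)$-analytic.*

### B. Summaries of moments

**Lemma 11.** *Fix $\eta>0$. Let $a_1,\dots,a_N\in\mathbb R^d$ be nonzero, let $j\ge1$ and $\xi\in(0,1)$, and put $H=\lceil j3^{j/2}/\xi\rceil$. In time $NdH^{O(1)}$ one can build two random summaries. Each maps any fixed nonzero $b_1,\dots,b_j\in\mathbb R^d$ to a number $Z$ with*

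$$\mathbb E\Big|Z-\sum_{i=1}^N\prod_{l=1}^j\langle a_i,b_l\rangle\Big|\le\xi\sum_{i=1}^N\|a_i\|^j\prod_{l=1}^j\|b_l\|.$$

*(a) The first summary handles one tuple in time $O(jd/\xi)$.*

*(b) The second handles $m$ tuples in total time $O\big((m+H^{O(1)})\,j\,(d+d^{1/3}H^{2/3})H^\eta\big)$.*

*Proof:* Let $\pi$ be the distribution that picks $a_i/\|a_i\|$ with probability proportional to $\|a_i\|^j$. By homogeneity we may assume that the $b_l$ are unit vectors. It then suffices to estimate

$$F=\mathbb E_{a\sim\pi}f(a),\qquad f(a)=\prod_l\langle a,b_l\rangle=\langle a^{\otimes j},b_1\otimes\dots\otimes b_j\rangle,$$

with expected absolute error at most $\xi$.

*Part (a).* Draw $4^h$ points from $\pi$ and give each the weight $4^{-h}$. The weighted sum of $f$ has expected error at most $2^{-h}$.

Repeat the following step $h$ times. Apply Fact 4 to the unit vectors $a^{\otimes j}$ of the current points, keep the smaller sign class, and double the weights. The tensors need not be written down, since their Gram matrix has entries $\langle a,a'\rangle^j$ and yields coordinates in their span.

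A step that starts with weight $w$ changes the weighted sum by $\pm w\sum_a\chi_af(a)$, whose expected absolute value is $O(w)$. The total expected error is therefore $O(2^{-h})$, and at most $2^h$ points remain. Take $2^h=\Theta(1/\xi)$.

*Part (b): parameters.* If $d\ge H$, let $r=1$ and $R=H$. Otherwise let $r=\lceil(H/d)^{2/3}\rceil$ and $R=rd$. In both cases

$$rR^2\ge H^2,\qquad r\le R\le2H,\qquad R\le rd=O(d+d^{1/3}H^{2/3}).$$

*The estimator.* Draw independent standard Gaussian vectors $g_{i,\alpha}$ and $h_{i,\gamma}$ in $\mathbb R^d$, for $i\le j$, $\alpha\le r$ and $\gamma\le R$. For a tuple $\mathbf y=(y_1,\dots,y_j)$ and $0\le l\le j$, define

$$u_l(\mathbf y)=\frac1{\sqrt r}\Big(\prod_{i\le l}\langle g_{i,\alpha},y_i\rangle\Big)_{\alpha\le r},\qquad v_l(\mathbf y)=\frac1{\sqrt R}\Big(\prod_{i>l}\langle h_{i,\gamma},y_i\rangle\Big)_{\gamma\le R}.$$

For a unit vector $a$, write $\mathbf a=(a,\dots,a)$, $\mathbf b=(b_1,\dots,b_j)$ and

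$$x_l=\langle a,b_l\rangle,\qquad U_l=\langle u_l(\mathbf a),u_l(\mathbf b)\rangle,\qquad V_l=\langle v_l(\mathbf a),v_l(\mathbf b)\rangle.$$

Note that $U_0=V_j=1$. Our approximation to $f(a)$ is

$$\hat f(a)=U_jV_j+\sum_{l=1}^j(U_{l-1}x_l-U_l)V_l.\tag{4}$$

Draw $a^{(1)},\dots,a^{(R)}$ independently from $\pi$ during preprocessing, and output

$$Z=\mathbb E_{a\sim\pi}\hat f(a)+\frac1R\sum_{i=1}^R(f-\hat f)(a^{(i)}).$$

*Error.* For a standard Gaussian vector $g$, the product $\langle g,a\rangle\langle g,b_l\rangle$ has mean $x_l$ and second moment $1+2x_l^2\le3$. Hence $\mathbb EV_l=\prod_{i>l}x_i$. If every $V_l$ in (4) is replaced by its mean, the right side telescopes to $f(a)$. Therefore

$$\hat f(a)-f(a)=\sum_{l=1}^j(U_{l-1}x_l-U_l)(V_l-\mathbb EV_l).$$

In each term the two factors are independent. The first is an average of $r$ independent centered variables with second moment at most $3^l$. The second is an average of $R$ independent centered variables with second moment at most $3^{j-l}$. The triangle inequality in $L^2$ gives

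$$\mathbb E(\hat f(a)-f(a))^2\le\frac{j^23^j}{rR}.$$

Given the Gaussian vectors, $Z$ has mean $F$ and variance at most $\mathbb E_{a\sim\pi}(f-\hat f)^2/R$. So $\mathbb E(Z-F)^2\le j^23^j/(rR^2)\le\xi^2$.

*Running time.* We can write $Z=\frac1R\sum_if(a^{(i)})+\sum_ac_a\hat f(a)$, with signed weights $c_a$ on the support of $\pi$ that do not depend on $\mathbf b$. Precompute the matrices

$$T_l=\sum_ac_a\,(u_{l-1}(\mathbf a)\otimes a)\,v_l(\mathbf a)^{\mathsf T},\qquad T'_l=\sum_ac_a\,u_l(\mathbf a)\,v_l(\mathbf a)^{\mathsf T}.$$

This takes time $O(NjrdR)$. The terms of (4) then sum to

$$\sum_ac_aU_{l-1}x_lV_l=(u_{l-1}(\mathbf b)\otimes b_l)^{\mathsf T}T_lv_l(\mathbf b),\qquad\sum_ac_aU_lV_l=u_l(\mathbf b)^{\mathsf T}T'_lv_l(\mathbf b).$$

Thus one tuple needs $O(jrd)$ operations and $O(j)$ products of a fixed matrix with a vector. The fixed matrices are $T_l$, $T_l'$, and those whose rows are the Gaussian vectors or the sampled points. Each has one side at most $R$ and the other at most $rd$, so it splits into $O(rd/R)$ blocks of size at most $R\times R$.

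Process the tuples in groups of $R^c$, with $c$ from Fact 5, padding the last group. Each block then costs $O(R^{1+\eta})$ per tuple. The total is $O((m+R^c)jrdR^\eta)$. ∎

### C. Density evaluation from the summaries

**Theorem 12.** *For every $\eta\in(0,1)$ there is a constant $c$ such that the following holds with $\tau=(2t)^c$. There is a data structure with space and preprocessing time $O(nd\phi\,\epsilon^{-\tau})$ that, for any $t$-analytic kernel,*

*(a) answers a single query in time $O(\tau\phi\,d\,\epsilon^{-1-\eta})$;*

*(b) answers a batch of $m$ queries in total time*

$$O\big(nd\phi\,\epsilon^{-\tau}+m\,\tau\phi\,(d+d^{1/3}\epsilon^{-2/3})\,\epsilon^{-\eta}\big).$$

*Proof:* Let $\kappa=e^{24}t$ and set

$$K=\left\lceil\frac{\eta\ln(1/\epsilon)}{\ln\kappa}\right\rceil,\quad\theta=\frac{(\epsilon/10)^{1/K}}{\kappa},\quad\xi=\frac{\epsilon}{10\kappa^K},\quad D=\left\lceil\frac{54K}{\theta^2}\right\rceil,\quad\lambda=\frac{6K}\theta.$$

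Then $\theta\le\min\{1/4,1/t\}$ and $1\le\lambda\le D/2$. Lemma 7(iii) gives

$$\mathbb E\,e^{\lambda\Lambda_p}\le2e^{20K}\le e^{21K}.\tag{5}$$

*Preprocessing.* Build the shell tables with parameters $\theta$ and $D$. For a stored shell $S$ with centroid $\bar p$, write $\tilde x=(x-\bar p)/\rho_S$ for $x\in\mathbb R^d$. For each $1\le j<K$, build the summaries of Lemma 11 with accuracy $\xi$ for the vectors

$$a_p=(\tilde p,\|\tilde p\|^2,1)\in\mathbb R^{d+2},\qquad p\in S.$$

*Query.* Consider a shell $S$ of $q$. Put $g(x)=G(\rho_S^2x)$ and $x_p=\|\tilde p-\tilde q\|^2$, so that $w_p=g(x_p)$. For $0\le i<K$ let

$$y_i=1+i\theta/K,\qquad b_i=(-2\tilde q,\,1,\,\|\tilde q\|^2-y_i).$$

Then $\langle a_p,b_i\rangle=x_p-y_i$. Compute the divided differences $c_j=g[y_0,\dots,y_j]$ for $j<K$, using $K$ evaluations of $G$. Newton's interpolation formula reads

$$w_p=\sum_{j<K}c_j\prod_{i<j}\langle a_p,b_i\rangle+E_p,\qquad E_p=\frac{g^{(K)}(\zeta_p)}{K!}\prod_{i<K}(x_p-y_i).$$

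Here $\zeta_p$ lies in the smallest interval $J_p$ containing $x_p$ and all the nodes $y_i$.

Let $Z_{S,j}$ be the summary's estimate of $\sum_{p\in S}\prod_{i<j}\langle a_p,b_i\rangle$, with $Z_{S,0}=|S|$. We output the sum of $\sum_{j<K}c_jZ_{S,j}$ over the shells of $q$. To bound the error, we first condition on $A$.

*Interpolation error.* By Lemma 7(ii), $|\ln x_p|\le2\Lambda_p$. Also $0\le\ln y_i\le\theta\le\Lambda_p$. So the endpoints of $J_p$ have ratio at most $e^{3\Lambda_p}$, and (3) gives $g\le e^{3t\Lambda_p}w_p$ on $J_p$. Moreover, by convexity of the exponential,

$$\frac{|x_p-y_i|}{\zeta_p}\le e^{3\Lambda_p}-1\le\theta e^{3\Lambda_p/\theta}.$$

Definition 9 now yields

$$|E_p|\le(t\theta)^Ke^{(3K/\theta+3t)\Lambda_p}w_p\le(t\theta)^Ke^{\lambda\Lambda_p}w_p.\tag{6}$$

*Summary error.* Each $c_j$ equals $g^{(j)}(\zeta)/j!$ for some $\zeta\in[y_0,y_j]$. Such a $\zeta$ is at least 1 and lies in every $J_p$. Hence

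$$|c_j|\le t^je^{3t\Lambda_p}w_p\qquad\text{for every }p\in S.\tag{7}$$

Let $\sigma_p=e^{\Lambda_p}$, so that $\sigma_p\ge\max\{1,\|\tilde p-\tilde q\|\}$. Let $\bar\sigma$ be the average of $\sigma_p$ over $S$, and let $s_p=\max\{\sigma_p,\bar\sigma\}$. The vectors $\tilde p$ average to zero, so $\|\tilde q\|\le\bar\sigma$ and $\|\tilde p\|\le2s_p$. It follows that $\|a_p\|\le5s_p^2$ and $\|b_i\|\le3s_p^2$. By Jensen's inequality, for $j\ge1$,

$$\sum_{p\in S}\|a_p\|^j\prod_{i<j}\|b_i\|\le15^j\sum_{p\in S}s_p^{4j}\le2\cdot15^j\sum_{p\in S}e^{4j\Lambda_p}.$$

Combine this with Lemma 11, apply (7) term by term, and use $4K+3t\le\lambda$. The summaries of $S$ contribute an expected error of at most

$$2\xi\sum_{j<K}(15t)^j\sum_{p\in S}e^{\lambda\Lambda_p}w_p\le\xi(15t)^K\sum_{p\in S}e^{\lambda\Lambda_p}w_p.\tag{8}$$

*Total error.* Sum (6) and (8) over the shells of $q$, which are disjoint, and average over $A$ using (5). The expected distance between the output and the total weight of these shells is at most

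$$\big((t\theta)^K+\xi(15t)^K\big)e^{21K}\mu\le\kappa^K(\theta^K+\xi)\mu=\epsilon\mu/5.$$

By Markov's inequality and Lemma 7(i), the query fails with probability at most $0.21$.

*Resources.* The choice of $K$ gives

$$\kappa^K\le\kappa\epsilon^{-\eta},\qquad1/\theta\le10\kappa^{1+1/\eta},\qquad1/\xi\le10\kappa\,\epsilon^{-1-\eta}.$$

So $D\le(2t)^{O(1/\eta)}\log(1/\epsilon)$, and $(18/\theta)^D\le(1/\epsilon)^{(2t)^{O(1/\eta)}}$. In Lemma 11 we have $j3^{j/2}\le\kappa^K$, and hence $H=O(\kappa^2\epsilon^{-1-2\eta})$. The preprocessing bound follows from Lemmas 7 and 11.

A query performs one table lookup per level and visits $O(\phi/\theta)$ shells. In each shell it uses fewer than $K$ summaries and $O(K^2+Kd)$ other operations. Lemma 11(a) then gives part (a), with $O(\eta)$ in place of $\eta$.

For part (b), first collect for each stored shell the queries that visit it, and then apply Lemma 11(b). The padding costs $dH^{O(1)}$ per stored shell, which the first term of the bound covers. This gives part (b), again with $O(\eta)$ in place of $\eta$. Dividing $\eta$ by an absolute constant completes the proof. ∎

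### D. Proof of Proposition 10

For $G(z)=(1+z)^{-\beta}$ we have $|G^{(j)}(z)|=\beta(\beta+1)\cdots(\beta+j-1)(1+z)^{-j}G(z)$. The claim follows from $\beta+i\le(1+i)\max\{1,\beta\}$.

For $G(z)=1/(1+z^{t/2})$, let $u$ be complex with $|u|\le1/(2t)$. Then $|(1+u)^{t/2}-1|\le1/2$, so $|G(z(1+u))|\le2G(z)$. Cauchy's estimate gives $|G^{(j)}(z)|\le2\,j!(2t/z)^jG(z)$.

In the positive definite case, Schoenberg's theorem [25] gives $G(z)=\int_0^\infty e^{-sz}d\nu(s)$ for a nonnegative measure $\nu$. Let $h=1/(2+t+2\log_2L)$. Since $s^j\le j!\,e^{shz}/(hz)^j$, we have $|G^{(j)}(z)|\le j!(hz)^{-j}G((1-h)z)$. By Hölder's inequality and smoothness,

$$G((1-h)z)\le G(z)^{1-2h}G(z/2)^{2h}\le(L2^{t/2})^{2h}G(z)\le2G(z).$$

So the kernel is $(2/h)$-analytic. ∎

Schoenberg's representation forces $G$ to be convex. For $t>2$, the function $1/(1+z^{t/2})$ is not convex near 0. This is why [2] does not apply to these t-Student kernels.

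## V. Lower Bounds for t-Student Kernels

Both bounds rest on one fact: for large $t$, a few rescaled t-Student kernels express any bounded function of an inner product, with small coefficients.

**Lemma 13.** *Let $x_i=(2h+2i)^{t/2}$ for $0\le i\le h$, and let $C=4(h+1)^2e^{40h/t}$. For every $f:\{0,\dots,h\}\to[-1,1]$ there are numbers $c_j$ with $\sum_j|c_j|\le C$ and $f(i)=\sum_{j=0}^hc_j\frac{x_j}{x_i+x_j}$ for all $i$.*

*Proof:* Fix $l$. The rational function

$$F_l(x)=\frac{2x_l}{x+x_l}\prod_{i\ne l}\frac{(x_i-x)(x_i+x_l)}{(x_i+x)(x_i-x_l)}$$

equals 1 at $x_l$ and 0 at every other $x_i$. It vanishes at infinity and has simple poles at the points $-x_j$. Taking residues gives $F_l(x)=\sum_jc_{lj}x_j/(x+x_j)$, where

$$|c_{lj}|=\frac{4x_l}{x_l+x_j}\Pi_l\Pi_j,\qquad\Pi_j=\prod_{i\ne j}\frac{x_i+x_j}{|x_i-x_j|}.$$

The $i$-th factor of $\Pi_j$ is $\coth(\frac12|\ln(x_i/x_j)|)\le\coth(t|i-j|/(8h))$. Thus

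$$\ln\Pi_j\le\frac{16h}t\int_0^\infty\ln\coth u\,du=\frac{2\pi^2h}t.$$

Take $c_j=\sum_lf(l)c_{lj}$. ∎

**Theorem 14.** *Consider the t-Student kernel, with $t$ a constant.*

*(a) Any randomized summary of $P$ from which queries can be answered has $\Omega(\epsilon^{-2+O(1/t)})$ bits. This holds even if $d=O(\log(1/\epsilon))$ and all distances between queries and data lie in $[1/2,2]$.*

*(b) Assume SETH for randomized algorithms. For all $c\ge1$ and $\gamma\in(0,1)$ there is a $t$ for which no word RAM algorithm answers $m$ queries in total time $(n\epsilon^{-c}+m\epsilon^{-\gamma})(d\phi)^{O(1)}$.*

*Proof:* For $a,b\in\{0,1\}^h$, put $p_a=(a,\mathbf 1-a,0)$ and $q_b=(-b,0,\mathbf 1-b)$. Then $\|p_a-q_b\|^2=2h+2\langle a,b\rangle$. If all points are divided by $\sqrt{2h+2j}$, these distances lie in $[1/2,2]$, and the kernel value is $x_j/(x_{\langle a,b\rangle}+x_j)$.

Let $X\subseteq\{0,1\}^h$ have known size. By Lemma 13, correct answers for $q_b$ on the $h+1$ scaled copies of $\{p_a:a\in X\}$ determine

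$$\sum_{a\in X}f(\langle a,b\rangle)\quad\text{up to additive error }\epsilon C|X|.\tag{9}$$

(a) Take the largest $h$ with $\epsilon C2^{h/2}\le1/10$, a uniformly random $X$, and $f(i)=(-1)^i$. Store $|X|$ and $O(h)$ independent summaries of each scaled copy. With probability at least $1/2$, the median answers are correct for all $b$ and all copies.

Then (9) gives every entry of the Walsh–Hadamard transform of $\mathbf 1_X$ within $2^{h/2}/10$. By Parseval's identity, inverting the transform recovers $\mathbf 1_X$ with squared error at most $2^h/100$. Rounding then errs on at most $2^h/25$ elements. A Hamming ball of this radius contains at most $2^{2^h/4}$ sets, so we must have stored $\Omega(2^h)$ bits. One summary therefore has $\Omega(2^h/h^2)=\Omega(\epsilon^{-2+O(1/t)})$ bits.

(b) By [24], under SETH there is no $\zeta>0$ such that, for every constant $c'$, an orthogonal pair between two sets of $N$ vectors in dimension $h=c'\log N$ can be detected in time $O(N^{2-\zeta})$. Suppose that the algorithm in (b) exists for every $t$.

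Split the first set into groups $X$ of size $n=N^{1/(4c)}$, and use the second set as queries. Let $f$ be the indicator of 0 and let $\epsilon=1/(3Cn)$. With $O(\log N)$ repetitions and $O(\log N)$-bit coordinates, (9) counts the orthogonal pairs exactly. If $t$ is large in terms of $c$, $c'$ and $\gamma$, then $1/\epsilon=O(n^{2-\gamma})$. Up to logarithmic factors, the total time is

$$\frac Nn\big(n^{1+2c}+Nn^{\gamma(2-\gamma)}\big)=N^{3/2}+N^{2-(1-\gamma)^2/(4c)}.$$

Both exponents are below 2 and independent of $c'$, a contradiction. ∎

For large $t$, a query in Theorem 12 thus reads polynomially fewer words than the smallest summary of the data contains, even when all distances are of the same order.

## References

[1] A. Backurs, M. Charikar, P. Indyk, and P. Siminelakis, "Efficient density evaluation for smooth kernels," in *FOCS*, 2018.

[2] M. Charikar, M. Kapralov, and E. Waingarten, "A quasi-Monte Carlo data structure for smooth kernel evaluations," in *SODA*, 2024.

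[3] L. Greengard and V. Rokhlin, "A fast algorithm for particle simulations," *J. Comput. Phys.*, vol. 73, 1987.

[4] M. Charikar and P. Siminelakis, "Hashing-based-estimators for kernel density in high dimensions," in *FOCS*, 2017.

[5] M. Charikar, M. Kapralov, N. Nouri, and P. Siminelakis, "Kernel density estimation through density constrained near neighbor search," in *FOCS*, 2020.

[6] J. M. Phillips and W. M. Tai, "Near-optimal coresets of kernel density estimates," in *SoCG*, 2018.

[7] T. Wagner, "New bounds for kernel sums via fast spherical embeddings," arXiv:2605.01263, 2026.

[8] S. Mahabadi, S. Silwal, and T. Wagner, "Random Fourier features in near-linear time," arXiv:2610.14751, 2026.

[9] J. Alman, T. Chu, A. Schild, and Z. Song, "Algorithms and hardness for linear algebra on geometric graphs," in *FOCS*, 2020.

[10] J. Alman and Y. Guan, "Finer-grained hardness of kernel density estimation," in *CCC*, 2024.

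[11] P. Indyk and R. Motwani, "Approximate nearest neighbors: Towards removing the curse of dimensionality," in *STOC*, 1998.

[12] S. Har-Peled, "A replacement for Voronoi diagrams of near linear size," in *FOCS*, 2001.

[13] M. B. Giles, "Multilevel Monte Carlo path simulation," *Operations Research*, vol. 56, 2008.

[14] P. Kar and H. Karnick, "Random feature maps for dot product kernels," in *AISTATS*, 2012.

[15] N. Jiang and L. Li, "Doubly robust off-policy value evaluation for reinforcement learning," in *ICML*, 2016.

[16] M. Nüsken and M. Ziegler, "Fast multipoint evaluation of bivariate polynomials," in *ESA*, 2004.

[17] M. Karppa, P. Kaski, and J. Kohonen, "A faster subquadratic algorithm for finding outlier correlations," in *SODA*, 2016.

[18] Y. Li, R. Wang, and D. P. Woodruff, "Tight bounds for the subspace sketch problem with applications," in *SODA*, 2020.

[19] N. Ailon and B. Chazelle, "The fast Johnson–Lindenstrauss transform and approximate nearest neighbors," *SIAM J. Comput.*, vol. 39, 2009.

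[20] N. Bansal, D. Dadush, S. Garg, and S. Lovett, "The Gram–Schmidt walk: A cure for the Banaszczyk blues," in *STOC*, 2018.

[21] G. Lotti and F. Romani, "On the asymptotic complexity of rectangular matrix multiplication," *Theoret. Comput. Sci.*, vol. 23, 1983.

[22] P. Uznański, "Rectangular matrix multiplication from polynomial products," arXiv:2610.10494, 2026.

[23] A. Rubinstein, "Hardness of approximate nearest neighbor search," in *STOC*, 2018.

[24] R. Williams, "A new algorithm for optimal 2-constraint satisfaction and its implications," *Theoret. Comput. Sci.*, vol. 348, 2005.

[25] I. J. Schoenberg, "Metric spaces and completely monotone functions," *Ann. of Math.*, vol. 39, 1938.
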